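# Optimal Black-box Coordination of Multiple Sensing Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of sensing robots is often coordinated by repeatedly calling a single-robot path planner. If the reward is monotone submodular and the planner is $\eta$-approximate, the *sequential-allocation* procedure of Singh, Krause, Guestrin and Kaiser collects a fraction $1/(1+\eta)$ of the optimum. We determine how far this can be improved when the feasible paths are accessible only through the planner. For every fixed number of robots, the limit is a correlation gap for random sets. Polynomially many calls approach it, given unlimited computation between calls, and beating it by a constant takes exponentially many. For two robots, the limit is exactly $1/\eta-(1-1/e)/(2\eta^2)$, which is $(1+1/e)/2\approx0.684$ for an exact planner. When both robots have explicit lists of paths, the same constant $(1+1/e)/2$ separates nearly linear from quadratic numbers of reward evaluations. We also show that sequential allocation cannot be parallelized in the black-box model. For $k$ identical robots and $r\le k$, no reduction with $r$ rounds and subexponentially many calls improves on the guarantee of its first $r$ calls.

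## 1. Introduction

Monitoring a lake or a river with several robots raises two difficulties. Each robot needs an informative path within its budget, and the paths should not duplicate one another's measurements. Singh, Krause, Guestrin and Kaiser (2009) showed that these difficulties can be separated. Their *sequential-allocation* procedure accepts any single-robot planner and runs it once per robot, each time on the information not yet collected. For a monotone submodular reward and an $\eta$-approximate planner, it obtains a fraction $1/(1+\eta)$ of the optimum. If the $k$ robots are identical, sharing their endpoints and budget, their analysis gives the larger fraction

$$\gamma_k(\eta)=1-\Big(1-\frac1{\eta k}\Big)^k .$$

The procedure never looks inside the planner, so it benefits from every advance in single-robot planning. It also has three apparent weaknesses: it loses more than the planner does, it loses still more for distinct robots, and each robot waits for all earlier ones. In this paper, we ask which of these weaknesses a better black-box procedure could remove.

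We first identify the best achievable fraction $\kappa_k(\eta)$, for every $k$ and $\eta$, as a correlation gap. A variant of sequential allocation approaches it with polynomially many calls, though not in polynomial time. No procedure improves on it with subexponentially many calls.

We then evaluate this limit exactly for two robots. With an exact planner, sequential allocation guarantees $1/2$, and the standard correlation gap bound is $1-1/e$. Both additive rewards and identical robots permit $3/4$. The answer for general submodular rewards turns out to be

$$\kappa_2(1)=\frac{1+1/e}{2}\approx 0.684 .$$

The extremal reward is built from a Poisson variable, and the matching inequality compares unions of arbitrarily many paths of each robot. For all $k\ge2$, we show that $\gamma_k(\eta)-\kappa_k(\eta)=\Theta(1/(\eta^2k))$.

Finally, we show that the waiting is necessary. For identical robots, a round of subexponentially many parallel calls is worth no more, in the worst case, than one call of sequential allocation.

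Section 2 defines the model, and Section 3 gives the optimal reduction. Sections 4 and 5 treat two robots and larger teams. Section 6 concerns the scheduling of calls. We discuss related work in Section 7 and conclude in Section 8. All proofs are in the Appendix.

## 2. The Multi-robot Coordination Problem

### 2.1 Paths and Rewards

Let $\mathcal V$ be a set of $M$ sensing locations. A *reward* is a monotone submodular function $I:2^{\mathcal V}\to\mathbb R$ with $I(\emptyset)=0$. Its residuals $I_A(P)=I(A\cup P)-I(A)$, and averages of them, are again rewards.

We identify a path with the set of locations that it senses. Robot $i$ has a nonempty family $\mathcal F_i\subseteq2^{\mathcal V}$ of feasible paths, and

$$\mathrm{OPT}=\max\{I(P_1\cup\dots\cup P_k):P_i\in\mathcal F_i\}.$$

### 2.2 Black-box Reductions

Throughout, $\eta\ge1$ and $x=1/\eta$. A *planner* for robot $i$ maps each reward $g$ to a path $P\in\mathcal F_i$ with $g(P)\ge x\max_{P'\in\mathcal F_i}g(P')$. The robots are *identical* if they share one family and one planner.

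A *reduction* is a possibly randomized procedure that knows $\mathcal V,I,k,\eta$ and has unlimited computing power. It learns about the families only by calling the planners on rewards of its choice. It outputs, for each robot, a path returned by that robot's planner. It *achieves the fraction* $\rho$ if its expected reward is at least $\rho\,\mathrm{OPT}$ for all families and planners.

### 2.3 Scope of the Model

The families are arbitrary, as they may be in the analysis of sequential allocation. Any families can be realized in a road network in which different waypoints may sense the same location. For each $P\in\mathcal F_i$, join the endpoints of robot $i$ by a separate route that senses $P$ and uses the whole budget. Such a network can be exponentially large in $M$.

Our lower bounds thus limit general-purpose reductions. They do not exclude better algorithms that exploit Euclidean geometry or a particular Gaussian Process model.

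## 3. An Optimal Reduction

Let $X=(X_1,\dots,X_k)$ be a tuple of random subsets of $\mathcal V$ with any joint distribution. For $p\in[0,1]$, let $X_1^p,\dots,X_k^p$ be *independent* sets, where $X_i^p$ is a fresh copy of $X_i$ with probability $p$ and is empty otherwise. Define

$$\kappa_k(\eta)=\inf\frac{\mathbb E\,I(X_1^x\cup\dots\cup X_k^x)}{\mathbb E\,I(X_1\cup\dots\cup X_k)}, \tag{1}$$

where the infimum is over all $\mathcal V,I,X$ with positive denominator. Informally, the planners can match a fraction $x$ of each optimal path, but they cannot reproduce the correlation between those paths.

Algorithm 1 plans each robot against the actual paths of its predecessors and against random stand-ins for its successors. The stand-ins come from a set $W$ of hypotheses about the optimal solution. When a planner does worse than $W$ predicts, many hypotheses are refuted at once.

> **Algorithm 1** (accuracy $0<\varepsilon<1$). Call each planner on $I$ and record the resulting tuple. Let $L$ be the largest value of these $k$ paths, and stop if $L=0$. For each $\tau=L(1+\varepsilon)^s\le k\eta L$, $s=0,1,\dots$, do the following.
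>
> 1. Let $W$ contain all tuples $(S_1,\dots,S_k)$ of subsets of $\mathcal V$ with $\tau\le I(\bigcup_iS_i)\le2\tau$.
> 2. If $W$ is empty, go to the next $\tau$. Otherwise let $X$ be uniform on $W$.
> 3. For $i=1,\dots,k$:
>    - Put $R_i=P_1\cup\dots\cup P_{i-1}\cup X^x_{i+1}\cup\dots\cup X^x_k$. Obtain $P_i$ by calling planner $i$ on $g_i=\mathbb E\,I_{R_i}$.
>    - If $g_i(P_i)<x\,\mathbb E\,g_i(X_i)-\varepsilon\tau/k$, delete from $W$ every tuple with $x\,g_i(S_i)>g_i(P_i)$, and return to Step 2.
> 4. Record $(P_1,\dots,P_k)$.
>
> Output the best recorded tuple.

**Theorem 1.** *Fix $k$, $\eta$ and $0<\varepsilon<1$.*

*(a) A deterministic reduction achieves $\kappa_k(\eta)-\varepsilon$ for every reward, using $O(k^3M\varepsilon^{-2}\log(2k\eta))$ calls.*

*(b) There is $c>0$ such that, for infinitely many $M$, some reward on $M$ locations prevents every reduction with at most $e^{cM}$ calls from achieving $\kappa_k(\eta)+\varepsilon$.*

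## 4. The Case of Two Robots

### 4.1 The Extremal Reward

Let $Z$ be Poisson with mean $1$, and write $t_+=\max(t,0)$. For integers $i,j\ge0$, put

$$\Psi(i,j)=\tfrac12\,\mathbb E\big[(Z-i)_+(Z-j)_+\big].$$

In particular, $\Psi(0,0)=1$, $\Psi(1,0)=1/2$ and $\Psi(1,1)=(1-1/e)/2$. Take disjoint sets $\mathcal A,\mathcal B$ of $n$ locations each, and declare any collection of pairs in $\mathcal A\times\mathcal B$ to be *special*. Define

$$I^*(S)=\begin{cases}1&\text{if $S$ contains a special pair,}\\ 1-\Psi(|S\cap\mathcal A|,|S\cap\mathcal B|)&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For every choice of special pairs, $I^*$ is a reward.*

Each location is worth $1/2$, and a special pair is worth $1$. Every other pair in $\mathcal A\times\mathcal B$ is worth $(1+1/e)/2$.

### 4.2 The Matching Inequality

The next lemma shows that no reward is worse. We apply it with $\psi(i,j)$ equal to the reward still missing after taking $i$ random paths of one robot and $j$ of the other.

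**Lemma 3.** *There are explicit constants $\lambda_1,\lambda_2,\ldots\ge0$, with sum at most $1$, such that the following holds. Let $\psi:\mathbb Z_{\ge0}^2\to\mathbb R$ be symmetric and convex in each argument, and put $s_j=\psi(j+1,0)+\psi(j,1)-\psi(j,0)$. Then for every $J\ge1$,*

$$\psi(1,1)\le\Big(1-\frac1e\Big)\psi(1,0)+\sum_{j=1}^J\lambda_js_j+\frac{|\psi(J+1,J)|+|\psi(J+1,0)|}{J(J+1)} .$$

**Theorem 4.** *For every $\eta\ge1$,*

$$\kappa_2(\eta)=\frac1\eta-\frac{1-1/e}{2\eta^2}.$$

The proof has a geometric reading. Consider the information distance $d(S,T)=I_S(T)+I_T(S)$. The expected distance between two correlated random sets is at most $e$ times the expected distance between independent copies of them, and the factor $e$ is optimal. The triangle inequality alone gives the factor $3$.

### 4.3 Explicit Lists of Paths

The constant $(1+1/e)/2$ also governs a setting without hidden families or unlimited computation. Suppose that each of two robots has a known list of $n\ge2$ paths, and that the reward is available only through evaluations on sets of our choice. Sequential allocation guarantees $1/2$ with $2n$ evaluations, while exhaustive search uses $n^2$.

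**Theorem 5.** *In this setting, for each $0<\varepsilon<1$, a randomized algorithm obtains expected reward at least $\big(\frac{1+1/e}2-\varepsilon\big)\mathrm{OPT}$ with $O(\varepsilon^{-3}n\log n)$ evaluations. Guaranteeing expected reward $\big(\frac{1+1/e}2+\varepsilon\big)\mathrm{OPT}$ requires $\Omega_\varepsilon(n^2)$ evaluations.*

## 5. Larger Teams

For additive rewards, distinct robots permit the same fraction $\gamma_k(\eta)$ as identical ones. Suppose that a location lies in $X_i$ with probability $p_i$, and let $s=\sum_ip_i$. Then

$$1-\prod_i(1-xp_i)\ge1-(1-xs/k)^k\ge\gamma_k(\eta)\min(1,s).$$

So the ratio in (1) is at least $\gamma_k(\eta)$ for additive $I$, and the analysis of Algorithm 1 uses (1) only for the given $I$. For submodular rewards, however, there is a penalty at every team size.

**Theorem 6.** *For all $k\ge2$ and $\eta\ge1$,*

$$1-e^{-1/\eta}\le\kappa_k(\eta)\le\gamma_k(\eta)-\frac1{700\,\eta^2k}.$$

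*Consequently $\gamma_k(\eta)-\kappa_k(\eta)=\Theta(1/(\eta^2k))$, with absolute constants.*

The left inequality follows from a standard argument. For the right one, we draw from an urn without replacement, which makes paths of different robots overlap more than independent sets would. A finite urn eventually runs out, so the reward must saturate before this happens, and slowly enough to remain submodular.

## 6. Scheduling the Calls

### 6.1 Parallel Rounds

A reduction uses $r$ *rounds* if it submits its calls in $r$ batches, each depending only on the answers to earlier batches. For identical robots and $r\le k$, the first $r$ calls of sequential allocation achieve $1-(1-x/k)^r$ (Singh et al., 2009, proof of Theorem 1). This is optimal for every $r$.

**Theorem 7.** *Fix $k,r,\eta$ and $\varepsilon>0$. Let the robots be identical and let $I(S)=|S|$. There is $c>0$ such that, for large $M$, no reduction with $r$ rounds and at most $e^{cM}$ calls achieves*

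$$1-\Big(1-\frac1{\eta k}\Big)^{\min(r,k)}+\varepsilon .$$

Hence retaining a constant share of the planner's guarantee takes $\Omega(k)$ rounds. The bound also applies to distinct robots, for which it is nearly attained. Write $H_r=1+\frac12+\dots+\frac1r$.

**Proposition 8.** *For arbitrary families, any reward and $1\le r\le k$, a reduction with $r$ rounds of $k$ calls achieves $1-\exp\big(-(r-H_r)/(\eta k)\big)$.*

### 6.2 A Single Pass

A reduction is *one-pass* if, for each $i$, all its calls to planner $i$ precede all its calls to later planners. It may call each planner many times and postpone its choice of paths to the end. Within this class, the fraction $1/(1+\eta)$ of sequential allocation is optimal as $k\to\infty$.

**Theorem 9.** *Fix $k,\eta$ and $\varepsilon>0$, and let $I(S)=|S|$. There is $c>0$ such that, for large $M$, no one-pass reduction with at most $e^{cM}$ calls achieves $\frac{1+1/k}{1+\eta}+\varepsilon$.*

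## 7. Related Work

### 7.1 Path Planning and Sequential Allocation

Chekuri and Pál (2005) gave a logarithmic approximation for a single robot in quasi-polynomial time, and Belgi and Nutov (2026) obtain one in polynomial time. Our results concern the further loss incurred when such a planner is used as a black box. Sequential allocation was analyzed for additive rewards by Blum et al. (2003) and for submodular rewards by Singh et al. (2009). It is a version of the greedy algorithm for partition matroids (Fisher, Nemhauser, & Wolsey, 1978), which Goundan and Schulz (2008) studied with approximate oracles.

### 7.2 Submodular Maximization and Correlation Gaps

The fraction $1-1/e$ is achievable under a matroid constraint (Calinescu et al., 2011; Filmus & Ward, 2014). Like Filmus and Ward, we guide the search in Theorem 5 by an auxiliary reward with tuned coefficients. Nemhauser and Wolsey (1978) proved tight evaluation bounds under a cardinality constraint. Bounds of the form $1-(1-1/k)^k$ are also known for welfare maximization (Mirrokni, Schapira, & Vondrák, 2008).

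The correlation gap is due to Agrawal et al. (2010), building on Calinescu et al. (2007), whose Poisson argument we use for the left inequality in Theorem 6. Yan (2011) and Husić et al. (2022) refined it for matroid rank functions. We know of no earlier determination of the gap for two set-valued variables, or of its equality with the black-box limit.

The elimination step in Algorithm 1 follows the halving method (Littlestone, 1988). Theorem 5 uses the Hedge algorithm (Freund & Schapire, 1997).

### 7.3 Parallel and Online Allocation

Gharesifard and Smith (2018) and Sun, Grimsman and Marden (2020) bound the loss of greedy agents that see only some earlier decisions. Theorem 7 allows arbitrary coordination rules and exponentially many calls. Revealing one hidden object per round is an idea of Nemirovski (1994). With explicit access to the elements, logarithmically many rounds suffice for a constant factor under a cardinality constraint (Balkanski & Singer, 2018).

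The instance in Theorem 9 adapts the nested construction of Karp, Vazirani and Vazirani (1990). For $\eta=1$, it parallels the barrier of $1/2$ for online welfare maximization (Kapralov, Post, & Vondrák, 2013).

## 8. Conclusions and Future Work

Among black-box reductions with subexponentially many calls, sequential allocation is optimal for identical robots, in both reward and rounds. For distinct robots it can be improved up to $\kappa_k(\eta)$ and no further, and we have evaluated this limit for $k=2$.

We have not determined $\kappa_k(\eta)$ exactly for $k\ge3$, or whether it can be approached in polynomial time. It also remains open whether Gaussian mutual information permits a better two-robot constant than general submodular rewards do.

## APPENDIX

We prove the bounds with error $O(\varepsilon)$ for $0<\varepsilon<1$, which suffices after rescaling $\varepsilon$. The lower bounds use random instances. A reduction achieving $\rho$ has expected reward at least $\rho\,\mathbb E\,\mathrm{OPT}$ on such an instance.

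Put $p=\min(1,x+\delta)$, where $0<\delta<1$. A *thinning* $Y$ of a set $O$, divided into parts, keeps each part independently with probability $p$. For any reward $g$, adding the parts in order and using submodularity gives $\mathbb E\,g(Y)\ge p\,g(O)$. Since $g(Y)\le g(O)$, and $Y=O$ when $p=1$, it follows that

$$\Pr[g(Y)\ge x\,g(O)\mid O]\ge\delta. \tag{2}$$

**Lemma 10.** *Let $O$ be a random set with thinning $Y$. Let the "decoys" $D_1,\dots,D_N$ be independent copies of $Y$, independent of $(O,Y)$. A procedure with independent internal randomness makes at most $Q$ adaptive queries. Each query is a reward $g$, and is answered by the decoy maximizing $g$, with ties broken by a fixed order on sets. Then the probability that some query satisfies $x\,g(O)>\max_lg(D_l)$ is at most $Q/(\delta N)$.*

*Proof.* Let $E$ be the event that some query satisfies $g(Y)>\max_lg(D_l)$. Applying (2) to the first query with $x\,g(O)>\max_lg(D_l)$ shows that the probability in question is at most $\Pr[E]/\delta$.

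Rerun the procedure with the same randomness and with $Y$ as an additional decoy. On $E$, the set $Y$ differs from every $D_l$, the two runs diverge, and the first differing answer is $Y$. In the new run, at most $Q$ of the $N+1$ positions hold a set that occurs only once and is returned. The positions are exchangeable, so $\Pr[E]\le Q/(N+1)$. $\square$

For a family consisting of decoys and hidden paths, the *concealing planner* returns the best decoy, unless its value is below $x$ times that of the best hidden path. In that case it returns the best hidden path. This is a valid planner. The *ideal run* of a reduction answers every call with the best decoy. Lemma 10 bounds the probability that the real and ideal runs differ.

***Proof of Theorem 1.*** (a) We have $L\le\mathrm{OPT}\le k\eta L$, so assume $L>0$. Every tuple in $W$ has $g_i(S_i)\le I(S_i)\le2\tau$. If a restart deletes a fraction $d$ of $W$, then

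$$x\,\mathbb E\,g_i(X_i)\le g_i(P_i)+2\tau d,$$

so $d>\varepsilon/(2k)$. As $|W|\le2^{kM}$, there are $O(k^2M/\varepsilon)$ passes for each $\tau$, with at most $k$ calls each. There are $O(\varepsilon^{-1}\log(2k\eta))$ values of $\tau$.

Take $\tau$ with $\tau\le\mathrm{OPT}<(1+\varepsilon)\tau$. An optimal tuple lies in $W$, and the planners' guarantee prevents its deletion. Hence some pass is completed. In that pass, let

$$h_i=\mathbb E\,I(P_1\cup\dots\cup P_i\cup X_{i+1}^x\cup\dots\cup X_k^x).$$

Then $h_0\ge\kappa_k(\eta)\tau$, and $h_i-h_{i-1}=g_i(P_i)-x\,\mathbb E\,g_i(X_i)\ge-\varepsilon\tau/k$. The recorded tuple therefore has value $h_k\ge(\kappa_k(\eta)-2\varepsilon)\mathrm{OPT}$.

(b) By (1) and continuity in $p$, we can choose $\mathcal V_0,I_0,X$ and $\delta$ with

$$\mathbb E\,I_0\Big(\bigcup_iX_i\Big)=1,\qquad \mathbb E\,I_0\Big(\bigcup_iX_i^p\Big)\le\kappa_k(\eta)+\varepsilon .$$

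Let $\mathcal V$ consist of $m$ disjoint copies of $\mathcal V_0$, and let $I$ average $I_0$ over the copies. Form hidden paths $(O_1,\dots,O_k)$ by sampling $X$ independently in each copy. The copies serve as the parts for thinning. Let $\mathcal F_i$ consist of $O_i$ and $N$ independent decoys distributed as its thinning, and use concealing planners. Then $\mathbb E\,\mathrm{OPT}\ge1$.

Apply Lemma 10 to each robot, treating the other robots' decoys as internal randomness. With $Q$ calls, the real and ideal runs differ with probability at most $kQ/(\delta N)$.

Let $b=I_0(\mathcal V_0)$. By Hoeffding's inequality, the probability that some tuple of decoys, one per robot, has value above $\kappa_k(\eta)+2\varepsilon$ is at most $N^ke^{-2\varepsilon^2m/b^2}$. Both probabilities tend to zero if $Q\le e^{c'm}$ and $N=\lceil e^{2c'm}\rceil$, for a small enough $c'>0$. Since $I\le b$, the expected reward is at most $\kappa_k(\eta)+2\varepsilon+o(1)$. $\square$

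***Proof of Lemma 2.*** The Poisson identity $\mathbb E[Zh(Z)]=\mathbb E\,h(Z+1)$ gives $\Psi(j+1,0)=\frac12\mathbb E(Z-j)_+$. For $i\le j+1$, we have $(Z-i)_+(Z-j)_+=(Z-i)(Z-j)_+$. Therefore

$$\Psi(j,i)=\Psi(j,0)-i\,\Psi(j+1,0)\qquad(0\le i\le j+1). \tag{3}$$

In particular, $\Psi(1,0)=1/2$, $\Psi(2,0)=1/(2e)$ and $\Psi(1,1)=(1-1/e)/2$. For $i\le j$, (3) gives $\Psi(j,i)-\Psi(j,i+1)=\Psi(j+1,0)\ge\Psi(j+1,i)$. By symmetry, for all $i,j$,

$$\Psi(i+1,j)+\Psi(i,j+1)\le\Psi(i,j). \tag{4}$$

The function $I^*$ is normalized and monotone, because $\Psi(0,0)=1$ and $\Psi$ is nonnegative and nonincreasing. For distinct $u,v\notin S$, we must check that

$$I^*(S+u)+I^*(S+v)\ge I^*(S+u+v)+I^*(S).$$

If $S+u+v$ contains no special pair, this holds because $\Psi(i,j)-\Psi(i+1,j)=\frac12\mathbb E[\mathbf 1_{Z>i}(Z-j)_+]$ is nonincreasing in both arguments. If $S+u$ or $S+v$ contains a special pair, it follows from monotonicity. In the remaining case $\{u,v\}$ is itself special, and the inequality is (4). $\square$

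***Proof of Lemma 3.*** For $j\ge1$, let $\rho_j=\Psi(j,j-1)/\Psi(j,0)\in(0,1]$. Taking $i=j+1$ in (3) gives $\Psi(j,0)/\Psi(j+1,0)=j+1+\rho_{j+1}$. Hence $\rho_2=e-2$, and taking $i=j-1$ in (3) gives

$$\rho_j=\frac{2+\rho_{j+1}}{j+1+\rho_{j+1}}. \tag{5}$$

Thus $\rho_{j+2}\le3/(j+3)$. Using (5) again, $(j-2)\rho_{j+1}\le(2(j-2)+3)/(j+2)<2$ for $j\ge2$.

Put $a_j=\psi(j,0)$, $u_j=\psi(j,j-1)$ and $\Delta_j=u_j-\rho_ja_j$. Note that $\psi(j,1)=a_j-a_{j+1}+s_j$, and that $\psi(j,j+1)=u_{j+1}$ by symmetry.

Fix $j\ge2$ and write $\rho=\rho_{j+1}$. Let $\alpha=(j-1)\rho$ and $\beta=2-(j-2)\rho$, both positive. Convexity of $\psi(j,\cdot)$ on $[1,j+1]$ and on $[0,j+1]$ gives, respectively,

$$\begin{aligned}
j\,u_j&\le2\psi(j,1)+(j-2)u_{j+1}=2a_j-\beta a_{j+1}+2s_j+(j-2)\Delta_{j+1},\\
(j+1)u_j&\le2a_j+(j-1)u_{j+1}=2a_j+\alpha a_{j+1}+(j-1)\Delta_{j+1}.
\end{aligned}$$

Add these with weights $\alpha/2$ and $\beta/2$. The terms in $a_{j+1}$ cancel, leaving

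$$(j+1+\rho)u_j\le(2+\rho)a_j+(j-1)(\rho s_j+\Delta_{j+1}).$$

By (5), this says that

$$\Delta_j\le\frac{j-1}{j+1+\rho_{j+1}}\,\big(\rho_{j+1}s_j+\Delta_{j+1}\big). \tag{6}$$

For $j=1$, we have $\psi(1,1)=a_1-a_2+s_1$ and, by convexity, $2\psi(1,1)\le a_1+\rho_2a_2+\Delta_2$. Adding $\rho_2$ times the first relation to the second gives

$$\psi(1,1)\le(1-1/e)a_1+(\rho_2s_1+\Delta_2)/e .$$

Define $w_1=1/e$, $w_j=w_{j-1}(j-1)/(j+1+\rho_{j+1})$ for $j\ge2$, and $\lambda_j=w_j\rho_{j+1}$. Repeated use of (6) yields

$$\psi(1,1)\le(1-1/e)a_1+\sum_{j=1}^J\lambda_js_j+w_J\Delta_{J+1}.$$

Finally, $w_j\le\frac12\prod_{l=2}^j\frac{l-1}{l+1}=\frac1{j(j+1)}$. This bounds both $\sum_j\lambda_j$ and the last term. $\square$

***Proof of Theorem 4.*** Normalize so that $\mathbb E\,I(X_1\cup X_2)=1$. Choose one of $X_1,X_2$ by a fair coin, and take $i$ copies of it and $j$ copies of the other, all independent. Let $\varphi(i,j)$ be the expected reward of their union, and let $\psi=1-\varphi$. Then $\psi$ is symmetric, it is convex in each argument by submodularity, and $|\psi(i,j)|\le1+i+j$.

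For any random set $A$ independent of $X$,

$$1\le\mathbb E\big[I(A)+I_A(X_1)+I_A(X_2)\big].$$

Taking $A$ to be the union of $j$ copies of the variable chosen by the coin gives $s_j\le0$ for every $j\ge0$. Lemma 3 with $J\to\infty$ now gives $\psi(1,1)\le(1-1/e)\psi(1,0)$. This is the distance inequality of Section 4.2, since the two expected distances there are $2\psi(1,0)$ and $2(\psi(1,0)-\psi(1,1))$.

Also, $s_0\le0$ means that $\psi(1,0)\le1/2$. Hence

$$\mathbb E\,I(X_1^x\cup X_2^x)=2x(1-x)\varphi(1,0)+x^2\varphi(1,1)\ge x(1-x)+x^2\,\frac{1+1/e}2,$$

which is the claimed value.

Conversely, take $I^*$ with special pairs forming a perfect matching. Let $X_1,X_2$ be the two singletons of a uniformly random special pair. Then $\varphi(1,0)=1/2$, and $\varphi(1,1)\to(1+1/e)/2$ as $n\to\infty$. $\square$

***Proof of Theorem 5.*** Let $L$ be the largest value of a listed path, so that $L\le\mathrm{OPT}\le2L$. Let $(O_1,O_2)$ be optimal. Put $J=\lceil1/\varepsilon\rceil$, $T=\lceil\varepsilon^{-2}\ln n\rceil$ and $\lambda_0=(1-1/e)/2$.

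Each robot $i$ runs Hedge on its list, with distribution $\mu_i^t$ at step $t\le T$. At that step, draw $J$ independent paths from each $\mu_i^t$, and let $A_{i,j}$ be the union of the first $j$ paths of robot $i$. Both robots receive the gain function

$$g_t(P)=\tfrac12\sum_{j=0}^J\lambda_j\big(I_{A_{1,j}}(P)+I_{A_{2,j}}(P)\big)\in[0,2L].$$

This takes $O(nJT)$ evaluations in total. For every sequence of such gains, Hedge guarantees

$$\frac1T\sum_t\Big(g_t(O_i)-\mathbb E_{P\sim\mu_i^t}\,g_t(P)\Big)\le O\big(L\sqrt{\ln n/T}\big)=O(\varepsilon L). \tag{7}$$

Output independent samples from $\mu_1^t$ and $\mu_2^t$, for a uniformly random $t$.

Define $\varphi$ as in the preceding proof from $\mu_1^t,\mu_2^t$, averaging also over $t$ and over the run. Let $\psi=\mathrm{OPT}-\varphi$, which is symmetric and convex in each argument. Let $A$ be $A_{1,j}$ or $A_{2,j}$ according to a fair coin, and let $P_i\sim\mu_i^t$ be fresh samples. Then

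$$s_j=\mathbb E\big[\mathrm{OPT}-I(A)-I_A(P_1)-I_A(P_2)\big]\le\sum_{i=1}^2\mathbb E\big[I_A(O_i)-I_A(P_i)\big].$$

So (7) gives $\sum_{j=0}^J\lambda_js_j\le O(\varepsilon L)$. Since $\psi(1,0)=(\mathrm{OPT}+s_0)/2$ and $|\psi(i,j)|\le(1+i+j)\mathrm{OPT}$, Lemma 3 gives $\psi(1,1)\le(\lambda_0+O(\varepsilon))\mathrm{OPT}$. The expected reward is $\mathrm{OPT}-\psi(1,1)$, as required.

For the lower bound, let the lists be the singletons of $\mathcal A$ and of $\mathcal B$. Choose a single special pair uniformly at random, and use the reward $\min(I^*,1-\varepsilon)$, for which $\mathrm{OPT}=1-\varepsilon$. Choose $K$ with $\Psi(K,0)\le\varepsilon$.

An evaluation differs from that of the instance with no special pair only if the set contains the pair and has fewer than $K$ elements on each side. For a fixed set, this has probability at most $K^2/n^2$. After $Q$ evaluations, the output is therefore special with probability at most $(QK^2+1)/n^2$. Every other output is worth at most $(1+1/e)/2$. $\square$

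***Proof of Theorem 6.*** For the left inequality, normalize so that $\mathbb E\,I(\bigcup_iX_i)=1$. Let $A_t$ be the union of the independent copies of each $X_i$ that arrive by time $t$ in independent Poisson processes of rate one. Then $F(t)=\mathbb E\,I(A_t)$ satisfies

$$F'(t)=\sum_i\mathbb E\,I_{A_t}(X_i)\ge1-F(t),$$

so $F(x)\ge1-e^{-x}$. For any reward $g$, the union of a Poisson$(x)$ number of copies of $X_i$ has expected value at most $x\,\mathbb E\,g(X_i)=\mathbb E\,g(X_i^x)$. Applying this to residuals, we can replace the $k$ unions in $A_x$ by the sets $X_i^x$, one at a time, without decreasing the expected reward.

*Construction.* Let $N=7k$. Arrange seven balls of each color in $[k]$ in uniformly random order, and call their colors $\zeta_1,\dots,\zeta_N$. Independently for each $j$, let $\xi_j$ equal $\zeta_j$ with probability $1/2$, and a fresh uniform color otherwise. The sequence $\xi$ is exchangeable. Define

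$$w(m)=\Big(1-\frac1{8k^2}\sum_{l=1}^{m-k}\min(l,2k)\Big)_+ .$$

Then $w$ is nonincreasing, $w(m)=1$ for $m\le k$, $w(3k)\ge1/2$, and $w(m)=0$ for $m\ge6k$. The second difference $w(m)-2w(m+1)+w(m+2)$ is negative only for $k-1\le m\le3k-2$, where it equals $-1/(8k^2)$. Thus, for all $m$,

$$w(m)-2w(m+1)+w(m+2)+\frac{w(m+2)}{4k^2}\ge0. \tag{8}$$

Let $\mathcal V=[k]\times[n]$, and call the coordinates *color* and *label*. Suppose that $S$ uses $m$ labels, with color sets $T_1,\dots,T_m$. For $m\le N$, let $E_S$ be the event that $\xi_j\notin T_j$ for all $j\le m$, and put $\psi(S)=w(m)\Pr[E_S]$. By exchangeability, the order of the labels is irrelevant. For $m>N$, put $\psi(S)=0$. The function $I=1-\psi$ is normalized and monotone.

*Submodularity.* Let $u,v\notin S$ be distinct, with colors $a,b$. We show that

$$D=\psi(S)-\psi(S+u)-\psi(S+v)+\psi(S+u+v)\ge0.$$

We may assume that $\psi(S)>0$, so $m+2\le N$. There are three cases.

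1. One of the two elements, say $u$, has the $j$th label of $S$. Then $\psi(S)-\psi(S+u)=w(m)\Pr[E_S,\ \xi_j=a]$, and adding $v$ to $S$ increases neither factor.
2. The two elements share a new label. Then $a\ne b$, and $D=(w(m)-w(m+1))\Pr[E_S]\ge0$.
3. They have different new labels. Conditionally on $E_S$, let $p_a$, $p_b$ and $p_{ab}$ be the probabilities of $\xi_{m+1}=a$, of $\xi_{m+2}=b$, and of both. Then
$$\begin{aligned}D/\Pr[E_S]={}&w(m)-2w(m+1)+w(m+2)\\&+(w(m+1)-w(m+2))(p_a+p_b)+w(m+2)p_{ab}.\end{aligned}$$
The fresh colors ensure that $p_{ab}\ge1/(4k^2)$, so $D\ge0$ by (8).

*Value.* Let $X_i=\{(i,l)\}$, with one uniform label $l$ common to all $i$. Then $I(\bigcup_iX_i)=1$. As $n\to\infty$, the independent copies have distinct labels with probability tending to one. Hence $\mathbb E\,\psi(\bigcup_iX_i^x)$ tends to

$$\mathbb E\prod_{i=1}^k(1-x\mathbf 1_{\xi_i=i})=\theta^k\,\mathbb E\prod_{i=1}^k(1-y\mathbf 1_{\zeta_i=i}),$$

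where $\theta=1-x/(2k)$ and $y=x/(2\theta)\in[x/2,2/3]$.

Any $s$ of the events $\zeta_i=i$ hold together with probability $k^{-s}(1+b_s)$, where $b_s=\prod_{l=0}^{s-1}(1-l/N)^{-1}-1$. Expanding the product, the limit equals

$$(1-x/k)^k+\theta^k\sum_{s=2}^k(-1)^st_s,\qquad t_s=\binom ks\Big(\frac yk\Big)^sb_s .$$

We have $b_s\ge s(s-1)/(2N)$ and $b_{s+1}=(Nb_s+s)/(N-s)$. So for $2\le s<k$,

$$\frac{t_{s+1}}{t_s}\le\frac{y\,(1-s/k)}{(s-1)(1-s/N)}\le\frac23 .$$

The alternating sum is therefore at least $t_2/3$. Since $t_2\ge x^2/(16N)$ and $\theta^k\ge1/2$, we obtain $\kappa_k(\eta)\le\gamma_k(\eta)-x^2/(672k)$.

Finally, $\gamma_k(\eta)-\kappa_k(\eta)\le e^{-x}-(1-x/k)^k\le k(e^{-x/k}-1+x/k)\le x^2/(2k)$. $\square$

The next lemma is a standard consequence of McDiarmid's (1989) inequality. That inequality says that a function of $M$ independent variables, changing by at most $1$ with each variable, deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/M}$. Let $B(S,h)$ denote the Hamming ball of radius $h$ around $S$.

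**Lemma 11.** *Let $D,D'$ be independent subsets of $\mathcal V$ with the same product distribution. For any $G:2^{\mathcal V}\to\mathbb R$ and $h>0$,*

$$\Pr\Big[G(D')>\max_{B(D,h)}G\Big]\le2e^{-h^2/(2M)}.$$

*Proof.* Let $q=e^{-h^2/(2M)}$, and let $\tau$ be the largest number with $\Pr[G(D)\ge\tau]\ge q$. Then $\Pr[G(D')>\tau]<q$. Let $d$ be the Hamming distance from $D$ to $\{S:G(S)\ge\tau\}$. McDiarmid's inequality gives $q\le\Pr[d=0]\le e^{-2(\mathbb Ed)^2/M}$, so $\mathbb Ed\le h/2$. A second application gives $\Pr[d>h]\le q$. $\square$

***Proof of Theorem 7.*** Put $\delta=\varepsilon$, and thin sets one location at a time. Color the locations independently and uniformly with $k$ colors. The color classes $O_1,\dots,O_k$ are the hidden paths, so $\mathrm{OPT}=M$.

Suppose first that $r\le k$. Let $D_1,\dots,D_r$ be independent sets, each containing every location independently with probability $p/k$. Put $h=\lfloor\varepsilon M/k^2\rfloor$ and

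$$B_t=B\big(D_t,(r+1-t)h\big).$$

The common family consists of the hidden paths and, as decoys, all sets in $B_1\cup\dots\cup B_r$. Use the concealing planner, breaking ties among decoys in favor of the earliest ball and then by a fixed order. For this case, redefine the ideal run to answer round $t$ from $B_1\cup\dots\cup B_t$ only.

A query $g$ in round $t$ of the ideal run is independent of $D_t,\dots,D_r$ and of the coloring. Let $G(S)=\max_{B(S,(r-t)h)}g$. Then

$$g\le G,\qquad\max_{B(D_t,h)}G\le\max_{B_t}g,\qquad\max_{B_u}g\le G(D_u)\quad(u>t).$$

Write $q=2e^{-h^2/(2M)}$. By Lemma 11, each later ball contains a set better than all of $B_t$ with probability at most $q$. A thinning of $O_i$ has the same distribution as $D_t$, so Lemma 11 and (2) give

$$\Pr\Big[x\,g(O_i)>\max_{B_t}g\Big]\le q/\delta .$$

With $Q$ calls, the real and ideal runs therefore differ with probability at most $Q(r+k/\delta)q$. This tends to zero when $Q\le e^{cM}$ and $c$ is small enough.

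Each path output in the ideal run is within distance $rh$ of some $D_t$. The union of these paths has expected size at most

$$\mathbb E\Big|\bigcup_tD_t\Big|+krh\le\big(1-(1-x/k)^r+2\varepsilon\big)M .$$

For $r>k$, use instead $N$ independent decoys of density $p/k$, with the original ideal run. By Lemma 10, a hidden path is returned with probability at most $kQ/(\delta N)$. By Hoeffding's inequality, some $k$ decoys cover more than $(1-(1-p/k)^k+\varepsilon)M$ locations with probability at most $N^ke^{-2\varepsilon^2M}$. Take $N=\lceil e^{2cM}\rceil$ with $c$ small enough. $\square$

***Proof of Proposition 8.*** Let $P_{i,t}$ be the answer of robot $i$ in round $t$. For a uniformly random injection $\sigma:[r]\to[k]$, put $A_t=\bigcup_{u\le t}P_{\sigma(u),u}$. In round $t$, every planner is called on $g_t=\mathbb E_\sigma I_{A_{t-1}}$. After the last round, sample $\sigma$ and give robot $\sigma(t)$ the path $P_{\sigma(t),t}$. Each remaining robot receives any of its answers.

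Let $b_t=\mathbb E\,I(A_t)$. Let $a_t\le b_t$ be the expected reward when one of the $t$ paths in $A_t$, chosen uniformly, is deleted. The planners' guarantee and submodularity give

$$\sum_ig_t(P_{i,t})\ge x(\mathrm{OPT}-b_{t-1}).$$

Fix $t\ge2$. With probability $1/t$, the deleted path is the last one. Otherwise, condition on $\sigma(t)=i$. The remaining earlier paths are then given by a uniform $u\in[t-1]$ and a uniform injection of $[t-1]\setminus\{u\}$ into $[k]\setminus\{i\}$.

By symmetry, the same distribution arises from a uniform injection of $[t-1]$ into $[k]$ by deleting the index mapped to $i$, or a uniform index if there is none. The remaining earlier paths can thus be coupled to lie inside an unconditioned copy of $A_{t-1}$. Hence $P_{i,t}$ adds at least $g_t(P_{i,t})$ in expectation, and

$$a_t\ge\frac{b_{t-1}}t+\Big(1-\frac1t\Big)\Big(a_{t-1}+\frac xk(\mathrm{OPT}-b_{t-1})\Big).$$

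The right side is nondecreasing in $b_{t-1}$, because $t\le k$. Replacing $b_{t-1}$ by $a_{t-1}$ gives

$$\mathrm{OPT}-a_t\le\Big(1-\Big(1-\frac1t\Big)\frac xk\Big)(\mathrm{OPT}-a_{t-1}).$$

Since $a_1=0$, the expected reward is at least $a_r\ge(1-e^{-x(r-H_r)/k})\,\mathrm{OPT}$. $\square$

***Proof of Theorem 9.*** Use $\delta=\varepsilon$ and the color classes $O_i$ from the proof of Theorem 7. Let $U_i=\mathcal V\setminus(O_1\cup\dots\cup O_{i-1})$. The family $\mathcal F_i$ consists of $O_i$ and $N$ decoys, each containing every location of $U_i$ independently with probability $p/(k-i+1)$. Use concealing planners. Again $\mathrm{OPT}=M$.

Condition on $O_1,\dots,O_{i-1}$ and on the earlier robots' decoys. The decoys of robot $i$ are then independent copies of a thinning of $O_i$, and are independent of $O_i$. In the ideal run of a one-pass reduction, the calls to planner $i$ do not depend on later families. So Lemma 10 applies to each robot, and the real and ideal runs differ with probability at most $kQ/(\delta N)$.

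Fix one decoy index per robot. Different locations are covered independently. Let $z_l/l$ be the probability that a location of $U_{k-l+1}$ is missed by the decoys of the last $l$ robots. Then

$$z_l=(1-p/l)(1+z_{l-1}),\qquad z_0=0,$$

and induction gives $z_l\ge(l-p)/(1+p)$. Each location is therefore covered with probability at most

$$\frac{p(1+1/k)}{1+p}\le\frac{1+1/k}{1+\eta}+2\varepsilon .$$

Hoeffding's inequality and a union bound over the $N^k$ tuples complete the proof, with $N=\lceil e^{2cM}\rceil$ and $c$ small enough. $\square$

## References

Agrawal, S., Ding, Y., Saberi, A., & Ye, Y. (2010). Correlation robust stochastic optimization. In *SODA*. arXiv:0902.1792.

Balkanski, E., & Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. In *STOC*.

Belgi, A., & Nutov, Z. (2026). Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

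Blum, A., Chawla, S., Karger, D. R., Lane, T., Meyerson, A., & Minkoff, M. (2003). Approximation algorithms for orienteering and discounted-reward TSP. In *FOCS*.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, *40*.

Chekuri, C., & Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

Filmus, Y., & Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, *43*.

Fisher, M. L., Nemhauser, G. L., & Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, *8*.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*.

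Gharesifard, B., & Smith, S. L. (2018). Distributed submodular maximization with limited information. *IEEE Transactions on Control of Network Systems*, *5*.

Goundan, P. R., & Schulz, A. S. (2008). Revisiting the greedy approach to submodular set function maximization. Working paper, MIT.

Husić, E., Koh, Z. K., Loho, G., & Végh, L. A. (2022). On the correlation gap of matroids. arXiv:2209.09896.

Kapralov, M., Post, I., & Vondrák, J. (2013). Online submodular welfare maximization: Greedy is optimal. In *SODA*.

Karp, R. M., Vazirani, U. V., & Vazirani, V. V. (1990). An optimal algorithm for on-line bipartite matching. In *STOC*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, *2*.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Mirrokni, V., Schapira, M., & Vondrák, J. (2008). Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.

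Nemhauser, G. L., & Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, *3*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, *10*.

Singh, A., Krause, A., Guestrin, C., & Kaiser, W. J. (2009). Efficient informative sensing using multiple robots. *Journal of Artificial Intelligence Research*, *34*. arXiv:1401.3462.

Sun, H., Grimsman, D., & Marden, J. R. (2020). Distributed submodular maximization with parallel execution. In *American Control Conference*.

Yan, Q. (2011). Mechanism design via correlation gap. In *SODA*.
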